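# The Fisher Curvature of Orthogonal and Gaussian Initializations at Finite Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Critical initializations are designed to control the input-output Jacobian of a deep network, whereas the usable step size is tied to the largest eigenvalue of the Fisher information matrix (FIM). Sokół and Park related the two through a one-sided mean field bound. We prove a two-sided relation at finite width, with no mean field assumption. For tanh-like networks with squared loss, the expected largest Fisher eigenvalue is, up to constant factors, the product of the depth, an explicit data factor and the expected squared Jacobian norm. We also determine the order of that norm. The constants depend only on the activation. The result covers orthogonal and Gaussian weights, every distribution of normalized inputs, any number of outputs up to the width, and depths up to a constant fraction of the width. It therefore identifies the regimes in which orthogonal weights lower the initial curvature.

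## 1 Introduction

Whether a very deep network can be trained depends heavily on how it is initialized. Mean field theory selects weight and bias variances for which activations and gradients keep their average size [1]. With orthogonal weights and a small pre-activation variance $q$, the whole spectrum of the input-output Jacobian can be kept bounded, while for Gaussian weights its upper edge grows with depth [2].

Sokół and Park [3] proposed that this helps optimization because the Jacobian controls the largest eigenvalue of the FIM $G$. Their main theorem is a block Gershgorin upper bound, quadratic in the Jacobian norm. It assumes Gaussian pre-activations, decorrelated forward and backward signals, and Jacobian norms that are monotone in depth. It has no matching lower bound, so it does not establish that the two quantities are proportional.

Other work describes particular limits. Karakida et al. [4] evaluate $\lambda_{\max}(G)$ at large width with the depth and the number of outputs fixed. The infinite-width tangent kernel grows linearly with depth at criticality [5, 6], and it is the same for orthogonal and Gaussian weights [7]. Fan and Wang [8] allow the sample size to grow with the width at fixed depth. Hayase and Karakida [9], using a freeness property proved in [10], find the edge of the limiting Fisher spectrum of nearly isometric networks with wide output. They treat one input and send the width to infinity first. Depth comparable to width has been studied for ReLU networks with independent weights [11, 12, 13], and orthogonal networks have been studied through expansions in the inverse width [14, 15].

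In this paper we determine the order of the curvature jointly in the width $N$, the depth $L$, the number of outputs $C$, the variance $q$ and the data. Let $\Sigma$ be the second moment matrix of the inputs. Put $v=q^2$ for orthogonal weights and $v=1$ for Gaussian weights. We prove that

$$
\mathbb E\,\lambda_{\max}(G)\;\asymp\;L\,\Big(1+\min\{Nq,\ \|\Sigma\|+NLq^3+Lqv\}\Big)\Big(1+\frac{CLv}{N}\Big),
$$

and that the last factor is the order of the expected squared Jacobian norm. This proves the proportionality proposed in [3] and supplies its prefactor. The limit theorems above give exact constants in their own regimes. To our knowledge, bounds that match uniformly in all these parameters are new.

## 2 Background

### 2.1 The Network and Its Jacobians

For an input $x=x^0\in\mathbb R^N$ and $1\le l\le L$, let

$$h^l=W_lx^{l-1}+b^l,\qquad x^l=\phi(h^l),\qquad f(x)=W_gx^L\in\mathbb R^C .$$

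All weight matrices and bias vectors are independent, and $b^l\sim\mathcal N(0,\sigma_b^2I)$. In the *orthogonal* ensemble, $W_l/\sigma$ is Haar distributed on $O(N)$. In the *Gaussian* ensemble, $W_l$ has independent $\mathcal N(0,\sigma^2/N)$ entries. The readout $W_g$ consists of the first $C$ rows of one more such matrix.

**Assumption 1.** The activation $\phi$ is smooth and odd, and it and each of its derivatives is bounded. Moreover $\phi'(0)=1$, $\phi'>0$, $\phi'''(0)<0$, and $z\phi''(z)<0$ for $z\ne0$.

Examples are tanh, arctan and the rescaled error function. With $D_l=\operatorname{diag}\phi'(h^l)$, define

$$J_l=D_LW_L\cdots D_{l+1}W_{l+1}D_l,\qquad B_l=W_gJ_l=\partial f/\partial h^l .$$

The Jacobian in the theorem of [3] is $B_1$. We also use the linear network with the same weights. Writing $\hat W=W/\sigma$, set

$$\Gamma_l=\hat W_l\cdots\hat W_1,\qquad T_l=\hat W_g\hat W_L\cdots\hat W_{l+1}.$$

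### 2.2 Critical Initializations

Let $Z$ be standard normal and put

$$\Phi(Q)=\sigma^2\,\mathbb E\,\phi(\sqrt QZ)^2+\sigma_b^2,\qquad \chi(Q)=\sigma^2\,\mathbb E\,\phi'(\sqrt QZ)^2 .$$

Given $q\in(0,1]$, the critical values of $\sigma$ and $\sigma_b$ are defined by $\chi(q)=1$ and $\Phi(q)=q$. Appendix 5.1 shows that $\sigma\asymp1$ and $\sigma_b^2\asymp q^3$.

Inputs are scaled to the fixed point, meaning that $\sigma^2|x|^2/N+\sigma_b^2=q$. The data distribution $\mu$ is any fixed probability measure on this sphere, empirical or not. We write $\mathbb E_x$ for the average over $\mu$ and $\mathbb E$ for the average over the network. Thus $\Sigma=\mathbb E_x\,xx^\top$ has trace of order $Nq$.

**Conventions.** Constants $c,K>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\phi$. Throughout,

$$K_0\le L\le N/K_0,\qquad 1\le C\le N,\qquad 0<q\le1,$$

where $K_0$ is a large constant chosen last. We write $\|\cdot\|$ for the operator norm and $[X]_k=(\mathbb E|X|^k)^{1/k}$. The symbols $o(1)$ and $o_P(1)$ denote convergence to zero, deterministic or in probability, as $L/N\to0$, uniformly in all other parameters. An $o_P(1)$ variable with bounded second moment has mean $o(1)$, and we use this without comment.

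## 3 Theoretical results: From Jacobian norms to the top of the Fisher spectrum

**Definition (Fisher information matrix).** Let $\theta$ collect the hidden weights and biases. For squared loss,

$$G=\mathbb E_x\big[\nabla_\theta f(x)^\top\nabla_\theta f(x)\big].$$

As in [3], derivatives are Euclidean in both ensembles. Up to the ordering of coordinates, the diagonal blocks of $G$ are

$$G_{b^l}=\mathbb E_x\,B_l^\top B_l,\qquad G_{W_l}=\mathbb E_x\big[x^{l-1}x^{l-1\top}\otimes B_l^\top B_l\big].\tag{1}$$

The activations and Jacobians in (1) depend on the same weights, and we keep this dependence. At finite width, the variance entering layer $l$ is the random variable

$$Q_l=\sigma^2|x^{l-1}|^2/N+\sigma_b^2\in[\sigma_b^2,\bar Q],\qquad \bar Q=\sigma^2\|\phi\|_\infty^2+\sigma_b^2.$$

Put $y_l=\log(Q_l/q)$. For a network of $m$ layers, we measure the departure from criticality by

$$\Theta=\max_{l\le m+1}|y_l|+\max_{i\le j\le m}\Big|\sum_{l=i}^j\log\chi(Q_l)\Big| .$$

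Outside Lemma 1, $\Theta$ refers to the full network with $y_1=0$. For a small constant $c_0$, let

$$k_m=\frac{c_0N}{1+mv},\qquad s_m=1+\frac{Cmv}{N},\qquad s=s_L .$$

**Lemma 1 (Stability of criticality).** *Run $m\le L$ layers from any input with $Q_1\le\bar Q$. For every fixed unit vector $t$ and $1\le k\le k_m$,*

$$[e^\Theta]_k+\Big[\,\Big|\frac{\partial x^m}{\partial x^0}\,t\Big|^2\Big]_k\lesssim e^{K|y_1|}.$$

*If $y_1=0$, then $\Theta=o_P(1)$.*

*Proof.* See Appendix 5.3.

Moments of such high order in each fixed direction control the operator norm with no logarithmic loss. Estimating a supremum by high moments is classical [16], and Hanin and Paouris [17] make a related comparison for Gaussian products through small ball probabilities.

**Lemma 2 (Operator norms).** *There is $k_*\asymp N/(1+Lv)$ such that for all $l$ and $1\le k\le k_*$,*

$$[\|B_l\|^2]_k\lesssim s_{L-l},\qquad [\|B_l\|_F^2]_k\lesssim C,\qquad [|x^l|^2]_k\lesssim Nq .$$

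*The first two bounds also hold for $T_l$. Furthermore,*

$$[\|\Gamma_l\Sigma\Gamma_l^\top\|]_k\lesssim\|\Sigma\|+Lqv,\qquad [\operatorname{tr}\Gamma_l\Sigma\Gamma_l^\top]_k\lesssim Nq.$$

*Proof.* See Appendix 5.4.

Taking $K_0$ large makes $k_*$ exceed every fixed exponent used below. The dependence on the data comes from separating the linear part of the forward pass. Let $\Pi_l=\prod_{j\le l}\chi(Q_j)$.

**Lemma 3 (Linear part of the activations).** *We have $x^l=\alpha_l\Gamma_lx+R_l$, with random scalars $\alpha_l>0$, where*

$$\alpha_l^2\le\Pi_l\le e^\Theta,\qquad|\log\alpha_l|\lesssim\Theta+Lq^2e^{2\Theta},\qquad\mathbb E\big[|R_l|^2/\Pi_l\big]\lesssim NLq^3 .$$

*Proof.* See Appendix 5.5.

These lemmas give the upper bound. For the lower bound we must rule out cancellation between inputs and misalignment between layers. The next two lemmas do this.

**Lemma 4 (Agreement in the last layers).** *Let $1\le m\le L/2$ and $L-m\le l\le L$. For any two inputs $x,x'$:*

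*(a)* $\mathbb E\|B_l(x)-T_l\|_F^2\le C\,(Kmq^2+o(1))$;

*(b)* $\mathbb E\|B_l(x)-B_l(x')\|_F^2\le C\,(Km/L+o(1))$;

*(c)* $\mathbb E|x^{l-1}-x'^{\,l-1}|^2\le Nq\,(K/(Lq^2)+o(1))$.

*Proof.* See Appendix 5.7.

**Lemma 5 (Large directions shared by the layers).** *Fix an input and $1\le m<L$. There is a random positive semidefinite $C\times C$ matrix $S$ with $[\|S\|]_4\lesssim s_m$ and $[\operatorname{tr}S]_4\lesssim C$ such that*

$$\mathbb E\|S^{1/2}B_l\|_F\gtrsim\sqrt{Cs_m}\qquad\text{for every }l\le L-m .$$

*Proof.* See Appendix 5.8.

**Theorem 1 (Sharp order of the largest Fisher eigenvalue).** *Under Assumption 1 there is $K_0$, depending only on $\phi$, such that the following holds in both ensembles. Let $K_0\le L\le N/K_0$, $1\le C\le N$ and $0<q\le1$, and let $\mu$ be any distribution of normalized inputs. Then*

$$\mathbb E\|B_1\|^2\asymp1+\frac{CLv}{N}\qquad\text{and}\qquad\mathbb E\,\lambda_{\max}(G)\asymp L\,\Lambda\;\mathbb E\|B_1\|^2,$$

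*where*

$$\Lambda=1+\min\{Nq,\ \|\Sigma\|+NLq^3+Lqv\}.$$

*In addition, $\lambda_{\max}(G)\le KL(1+Nq)s$ with probability at least $1-e^{-cN/(1+Lv)}$.*

*Proof.* See Appendices 5.9 and 5.10.

Each term of $\Lambda$ has a separate source. The constant comes from the bias parameters, and $\|\Sigma\|$ from the input passing through the linear part of the network. The term $NLq^3$ is the accumulated variance of the random biases. The term $Lqv$ matters only for Gaussian weights, whose products make the features anisotropic. The total squared length of the features is of order $Nq$, which caps the last three terms.

The factor $\Lambda$ also corrects the bound of [3]. For centered data and odd $\phi$, that bound is at most of order $Ls$, because it averages the activations over the weights before taking norms. Theorem 1 shows that for a sampled network the expected largest eigenvalue has order $L\Lambda s$, and $\Lambda$ grows without bound with the width.

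## 4 Discussion

Theorem 1 separates two ways in which orthogonal weights lower the curvature. The Jacobian factor distinguishes the ensembles only when $CL$ is large compared with $N$ and $q$ is small. The data factor distinguishes them only when $1/L\ll q\ll N^{-1/2}$ and $\|\Sigma\|\ll Lq$.

With boundedly many outputs and $q$ fixed, neither effect occurs, which is consistent with [7]. In other regimes the gap is large. Take isotropic data, $C=N\asymp L$ and $q=L^{-2/3}$. The expected curvature then has order $L$ for orthogonal weights and order $L^{7/3}$ for Gaussian weights.

For other likelihoods the FIM is $\mathbb E_x[\nabla f^\top H_g\nabla f]$, where $H_g$ is the output Hessian. The upper bounds carry over whenever $H_g$ is bounded, which includes softmax. The lower bound carries over when $H_g$ is uniformly positive definite, which excludes softmax. We have not computed $K_0$ or the implicit constants, and the theorem concerns initialization only.

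## 5 Appendix

### 5.1 Scalar estimates

Since $q\le1$ and $0<\phi'\le1$, we have $1\le\sigma\lesssim1$ and $\bar Q\lesssim1$. As in [18], let $a_n(Q)$ be the coefficients of $\phi(\sqrt QZ)$ in the orthonormal Hermite basis. They vanish for even $n$. For $0<Q\le\bar Q$, Gaussian integration by parts gives

$$\sigma^2\sum na_n^2=Q\chi(Q),\qquad\sum n(n-1)a_n^2=Q^2\,\mathbb E\phi''(\sqrt QZ)^2\lesssim Q^3,\tag{2}$$

$$|a_3|=\tfrac{Q}{\sqrt6}\,|\mathbb E Z\phi''(\sqrt QZ)|\asymp Q^{3/2},\qquad\sigma^2\,\mathbb EZ^2\phi'(\sqrt QZ)^2=\chi(Q)+2Q\chi'(Q).\tag{3}$$

In particular, $\sigma_b^2=\sigma^2\sum(n-1)a_n(q)^2\asymp q^3$.

The even functions $\phi'(z)^2$ and $(\phi(z)/z)^2$ decrease strictly in $|z|$ and have negative second derivative at zero. Hence $\chi(Q)$ and $r(Q)=\mathbb E\phi(\sqrt QZ)^2/Q$ extend to $[0,\bar Q]$ with bounded second derivatives, and by compactness

$$\chi,\ r,\ -\chi',\ -r'\asymp1.$$

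For $Q=qe^y\in[\sigma_b^2,\bar Q]$, define

$$\beta(y)=\log\frac{\Phi(Q)}Q=\log\Big(\sigma^2r(Q)+\frac{\sigma_b^2}{Q}\Big),\qquad\Delta(y)=|\beta(y)\tanh y|,\qquad\Psi(y)=\log\cosh y .$$

The function $\beta$ is decreasing, $\beta(0)=0$, and $|\beta|\asymp|Q-q|+\sigma_b^2|1/Q-1/q|$. Let $a=q\chi'(q)/\beta'(0)$, so that $a\asymp1$. We claim that

$$|\log\chi(Q)-a\beta|\lesssim\Delta,\qquad Q^2+\sigma_b^2/Q\lesssim q^2+\Delta,\qquad\Psi(y+\beta)\le\Psi(y)-\Delta/2 .\tag{4}$$

For $|y|\le1$, the function $\log\chi-a\beta$ vanishes at $y=0$ together with its derivative, and its second derivative in $y$ is $O(q)$. Since $\Delta\gtrsim qy^2$, the first bound follows. The second is immediate in this range.

For $|y|>1$ we have $\Delta\asymp|\beta|$. Both bounds then follow from the estimate of $|\beta|$ and from $|\log\chi(Q)|\lesssim|Q-q|$.

Finally, $\Phi$ is increasing, so $y+\beta$ lies between $0$ and $y$. On that interval, concavity gives $|\tanh u|\ge|u/y|\,|\tanh y|$. Integrating this proves the third bound.

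### 5.2 Estimates for one layer

Condition on the layers before $l$, and let $u,u'$ be vectors determined by them. Call $\omega_i=((W_lu)_i,(W_lu')_i,b_i^l)$ the $i$-th *row*. Write $\mathbb E_G$ for the conditional expectation when $W_l$ is replaced by Gaussian weights. Under $\mathbb E_G$ the rows are i.i.d. centered Gaussian vectors.

**Row comparison.** *The law of any $n\le\lceil N/2\rceil$ rows is at most $K$ times its Gaussian counterpart. For one row the factor is $1+K/N$.*

It suffices to treat orthonormal $u,u'$. An $n\times2$ corner $A$ of a Haar matrix has density

$$\pi^{-n}\prod_{j=1}^2\frac{\Gamma((N-j+1)/2)}{\Gamma((N-n-j+1)/2)}\;\det(I-A^\top A)^{(N-n-3)/2}$$

on $\{A^\top A\prec I\}$; see [19], where comparisons of this kind are developed. Let $z_1,z_2$ be the eigenvalues of $NA^\top A$. The ratio of this density to the Gaussian one is

$$\prod_{j=1}^2\Big(\frac2N\Big)^{n/2}\frac{\Gamma((N-j+1)/2)}{\Gamma((N-n-j+1)/2)}\Big(1-\frac{z_j}N\Big)^{(N-n-3)/2}e^{z_j/2}.$$

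Each factor is largest at $z_j=n+3$, where Stirling's formula bounds it by $(1+K/N)N/(N-n)$. This proves the claim.

**Small variables.** For $1/N\le w\lesssim1$, call $X$ *$w$-small* if

$$\mathbb Ee^{\lambda|X|}\le Ke^{K\lambda^2w/N}\qquad(0\le\lambda\le cN).$$

This property passes to the sum of two such variables and to any variable dominated by $K|X|$. With $\lambda_0=c\sqrt{N/w}$, it implies $\mathbb EX^2e^{\lambda_0|X|}\lesssim w/N$. Consequently

$$\mathbb Ee^{\lambda X}\le\exp(\lambda\mathbb EX+K\lambda^2w/N)\qquad(|\lambda|\le cN).\tag{5}$$

For $|\lambda|\le\lambda_0$, this is Taylor's formula. For larger $|\lambda|$, the prefactor $K$ and the term $|\lambda\mathbb EX|$ are absorbed into the quadratic term.

If $\mathbb E_G\,g^2e^{c|g|}\lesssim w$, then $N^{-1}\sum_i(g(\omega_i)-\mathbb E_Gg)$ is $w$-small. To see this, split the sum into two halves and apply row comparison to each. Then use $\mathbb E_Ge^{\lambda(g-\mathbb E_Gg)}\le e^{K\lambda^2w}$ for $|\lambda|\le c$.

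**Forward noise.** Write $Q=Q_l$ and $h=h^l$. Set $w=1$ for Gaussian weights and $w=Q^2+\sigma_b^2/Q+1/N$ for orthogonal weights. We first show that $X=Q_{l+1}/\Phi(Q)-1$ is $w$-small, recalling that $\Phi(Q)\asymp Q$.

For Gaussian weights, take $g=\phi(h_i)^2/Q$. For orthogonal weights, $|W_lx^{l-1}|$ is not random, so it suffices to treat the two functions

$$g=\frac{2(W_lx^{l-1})_ib_i^l+(b_i^l)^2}{Q}\qquad\text{and}\qquad g=\frac{h_i^2-\phi(h_i)^2}{Q}.$$

Under $\mathbb E_G$, the first is $\sigma_b/\sqrt Q$ times a subexponential variable. The second lies between $0$ and $\min(Z^2,KQZ^4)$, where $Z=h_i/\sqrt Q$. Both satisfy the condition above.

We also have $|\mathbb EX|\lesssim1/N$. This follows from one-row comparison for the nonnegative functions $\phi(h_i)^2$ and $h_i^2-\phi(h_i)^2$, whose sum has mean $Q$ in both ensembles.

Now let $\zeta_l=\log(1+X)$. On $\{X\ge-1/2\}$ we have $|\zeta_l|\le2|X|$, and the complement has probability at most $Ke^{-cN}$. With $n=\lceil N/2\rceil$, the AM–GM inequality gives

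$$1+X\gtrsim\prod_{i\le n}\min(h_i^2/Q,1)^{1/n}.$$

Since $\mathbb E|Z|^{-1/2}<\infty$, row comparison yields $\mathbb Ee^{-\lambda\zeta_l}\le K^{\lambda+1}$ for $0\le\lambda\le N/8$. By Cauchy–Schwarz, the event $\{X<-1/2\}$ therefore contributes $O(1)$ to $\mathbb Ee^{\lambda|\zeta_l|}$ when $\lambda\le cN$. Thus $\zeta_l$ is $w$-small, and

$$|\mathbb E\zeta_l|\le|\mathbb EX|+\mathbb E\zeta_l^2e^{|\zeta_l|}\lesssim1/N.$$

By definition, $y_{l+1}=y_l+\beta(y_l)+\zeta_l$. Put $\zeta_l'=\Psi(y_{l+1})-\Psi(y_l+\beta(y_l))$. Since $|\Psi'|$ and $|\Psi''|$ are at most $1$, this variable is also $w$-small with mean $O(1/N)$.

**Tangent noise.** Let $t_{l-1}\neq0$ be determined by earlier layers. Put $t_l=D_lW_lt_{l-1}$ and $\tau=\sqrt N\,\hat W_lt_{l-1}/|t_{l-1}|$. Then

$$Y:=\frac{|t_l|^2}{|t_{l-1}|^2}=\frac{\sigma^2}N\sum_i\phi'(h_i)^2\tau_i^2 .$$

If $\varrho$ is the Gaussian correlation of $h_i$ and $\tau_i$, then (3) gives $\mathbb E_GY=\chi(Q)+2\varrho^2Q\chi'(Q)\le\chi(Q)$. So correlation with the forward signal can only reduce the mean. Row comparison gives

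$$\mathbb EY\le(1+K/N)\,\mathbb E_GY\le(1+K/N)\chi(Q_l).\tag{6}$$

The variable $Y-\mathbb E_GY$ is $w$-small. For Gaussian weights, use $g=\phi'(h_i)^2\tau_i^2$. For orthogonal weights, use $|\tau|^2=N$ and

$$g=(1-\phi'(h_i)^2)\tau_i^2\le\min(1,Kh_i^2)\,\tau_i^2.$$

Define $\eta_l=\log(Y/\chi(Q))$, and note that $\eta_l\le(Y-\mathbb E_GY)/\chi(Q)$.

By (4), $w\lesssim v+\Delta(y_l)+1/N$. Hence (5) shows that each $X_l\in\{\zeta_l,-\zeta_l,\zeta_l',\eta_l\}$ satisfies

$$\mathbb E\big[e^{\lambda X_l}\mid\text{earlier layers}\big]\le\exp\Big(\frac{K(\lambda+\lambda^2v)}N+\frac{\lambda\Delta(y_l)}4\Big),\qquad0\le\lambda\le cN.\tag{7}$$

**Empirical averages.** Fix two inputs and a measurable $g:\mathbb R^2\to[0,1]$. Let

$$\hat g_l=N^{-1}\sum_ig(h_i^l,h_i'^{\,l}),\qquad g_l=\mathbb E_G\,\hat g_l.$$

Given the earlier layers, $\hat g_l-g_l$ is $1$-small. Its conditional mean is $O(1/N)$, by row comparison for $g$ and $1-g$. Therefore $\sum_l(\hat g_l-g_l)^2=o_P(1)$.

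If $g_l\ge c$ always, Doob's inequality shows that the partial sums of $(\hat g_l-g_l)/g_l$ are uniformly $o_P(1)$. Expanding the logarithm gives, simultaneously for all $i\le j$,

$$\prod_{l=i}^j\big(\hat g_l+O(1/N)\big)=(1+o_P(1))\prod_{l=i}^jg_l .\tag{8}$$

### 5.3 Proof of Lemma 1

Start the tangent at $t_0=t$. Let $\Xi$ be the maximum of $\sum_{l\le j}(X_l-\Delta(y_l)/4)$ over $0\le j\le m$ and the four sequences in (7). The maximal inequality for nonnegative supermartingales gives

$$\mathbb P(\Xi\ge u)\le4\exp\big(-\lambda u+Km(\lambda+\lambda^2v)/N\big),\qquad0\le\lambda\le cN.\tag{9}$$

By (4), $\Psi(y_{l+1})-\Psi(y_l)\le\zeta_l'-\Delta(y_l)/2$. Summing over $l$ gives

$$\Psi(y_{j+1})+\tfrac14\sum_{l\le j}\Delta(y_l)\le\Xi+|y_1|=:\Xi'.$$

It follows that $|y_j|\lesssim\Xi'+\sqrt{\Xi'}$, that $|\sum_{l\le j}\zeta_l|\le2\Xi'$, and that $\sum_{l\le j}\eta_l\le2\Xi'$. The first bound in (4) makes the sum of $\log\chi$ telescope:

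$$\sum_{l=i}^j\log\chi(Q_l)=a\Big(y_{j+1}-y_i-\sum_{l=i}^j\zeta_l\Big)+O(\Xi').$$

Thus both $\Theta$ and $\log|t_m|^2=\sum_l(\log\chi(Q_l)+\eta_l)$ are at most $K(\Xi'+\sqrt{\Xi'})$.

For $k\le k_m$, take $\lambda$ in (9) to be a large constant times $k$. This is allowed if $c_0$ is small. Then $m(\lambda+\lambda^2v)/N\lesssim k$, and integrating the tail gives the moment bound. Taking $\lambda=\sqrt{N/L}$ instead gives $\Xi=o_P(1)$. ∎

### 5.4 Proof of Lemma 2

Suppose a random matrix $A$ satisfies $[|Au|^2]_k\le M|u|^2$ for every fixed $u$. Then for each fixed $P\succeq0$,

$$[\|AP^{1/2}\|^2]_k\lesssim M\big(\|P\|+\operatorname{tr}P/k\big).\tag{10}$$

Indeed, let $z$ be an independent standard Gaussian vector. Projecting onto the top singular vector gives $\mathbb E_z|AP^{1/2}z|^{2k}\ge(ck)^k\|AP^{1/2}\|^{2k}$. Conditioning on $z$ instead gives

$$[|AP^{1/2}z|^2]_k\le M[|P^{1/2}z|^2]_k\lesssim M(\operatorname{tr}P+k\|P\|).$$

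Comparing the two proves (10).

Now fix a unit vector $u\in\mathbb R^C$. The vector $W_g^\top u$ is independent of $J_l$. Its direction $e$ is uniform and independent of its length, and $[|W_g^\top u|^2]_k\lesssim1$ for $k\le N$. Given $J_l$, the variables $|J_l^\top e|$ and $|J_le|$ have the same law, because $J_l$ and $J_l^\top$ have the same singular values.

Condition on the layers up to $l$, and apply Lemma 1 to the remaining layers with tangent $D_le$. For $k\le k_{L-l}$ this gives, conditionally,

$$[|B_l^\top u|^2]_k\lesssim e^{K|y_{l+1}|}.$$

Apply (10) with $P=I_C$ and $k=k_{L-l}$. Since $1+C/k_{L-l}\lesssim s_{L-l}$, the conditional norms of $\|B_l\|^2$ up to this order are $\lesssim s_{L-l}e^{K|y_{l+1}|}$. Summing over a basis bounds those of $\|B_l\|_F^2$ by $KCe^{K|y_{l+1}|}$. Also $|x^l|^2\le Nqe^\Theta$. Lemma 1 removes the conditioning for $k\le k_*:=k_L/K$.

For orthogonal weights, the claims about $T_l$ and $\Gamma_l$ are immediate. For Gaussian weights, each factor multiplies a squared length by an independent normalized chi-square variable with $N$ degrees of freedom, whose $k$-th moment is at most $e^{k^2/N}$. The claims follow from (10) and Minkowski's inequality. ∎

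### 5.5 Proof of Lemma 3

Let $\gamma_l=\mathbb E_Z\phi'(\sqrt{Q_l}Z)$ and $\alpha_l=\prod_{j\le l}\sigma\gamma_j$. Since $\gamma_l\gtrsim1$ and $\operatorname{Var}\phi'(\sqrt QZ)\lesssim Q^2$,

$$e^{-KQ_l^2}\chi(Q_l)\le\sigma^2\gamma_l^2\le\chi(Q_l).\tag{11}$$

This proves the claims about $\alpha_l$. The remainder satisfies $R_0=0$ and

$$R_l=\gamma_l(W_lR_{l-1}+b^l)+\big(\phi(h^l)-\gamma_lh^l\big).$$

Under $\mathbb E_G$, the two summands are orthogonal by Gaussian integration by parts. By (2), each coordinate of the second has mean square $\sum_{n\ge3}a_n^2\lesssim Q_l^3$. One-row comparison now gives

$$\mathbb E\big[|R_l|^2\mid\text{earlier layers}\big]\le(1+K/N)\big(\chi(Q_l)|R_{l-1}|^2+KN(q^3+Q_l^3)\big).$$

Divide by $\Pi_l$, which is determined by the earlier layers, and iterate. The result follows from $L\le N$ and $\mathbb E[(q^3+Q_l^3)/\Pi_l]\le2q^3\,\mathbb Ee^{4\Theta}\lesssim q^3$. ∎

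### 5.6 Separating the Jacobian from the forward pass

We use a conditioning device in the spirit of [20] and [10]. Fix two inputs, possibly equal, and put $N'=N-2$.

At each layer, choose measurably a plane containing $x^{l-1}$ and $x'^{\,l-1}$. Let the columns of $V_l$ be an orthonormal basis of its orthogonal complement. For orthogonal weights, let $U_l$ be such a basis for the complement of the image of the plane under $W_l$, chosen as a function of that image. For Gaussian weights, let $U_l$ consist of the first $N'$ coordinate vectors. Define

$$\tilde W_l=U_l^\top W_lV_l,\qquad W_l^\perp=U_l\tilde W_lV_l^\top .$$

Let $\mathcal F$ be generated by the biases and the matrices $W_l-W_l^\perp$. Both forward passes and all $U_l,V_l$ are $\mathcal F$-measurable. Revealing the layers in order shows that, given $\mathcal F$, the $\tilde W_l$ are independent. Each is $\sigma$ times a Haar matrix on $O(N')$, or has independent $\mathcal N(0,\sigma^2/N)$ entries.

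Define $B_l^\perp$ by replacing every hidden $W_j$ in $B_l$ by $W_j^\perp$. Changing the sign of any $\tilde W_j$ preserves the joint law and the forward passes. This has two consequences.

* The matrix $B_l^\perp$ is a signed average of copies of $B_l$. So it obeys the bounds of Lemma 2.
* Every term of $B_l-B_l^\perp$ lacks some $\tilde W_j$ that occurs in $B_l^\perp$. So $\mathbb E\langle B_l^\perp,B_l-B_l^\perp\rangle=0$.

The same applies to $T_l$, which is $B_l$ with each $D_j$ replaced by $I/\sigma$.

Let $B,B'$ be any two of $B_l(x),B_l(x'),T_l$, possibly equal, with diagonal factors $D_j,D_j'$. For a fixed matrix $A$, the mean of $\tilde W_jA\tilde W_j^\top$ is $(\sigma^2\operatorname{tr}A/N')I$ for orthogonal weights and $(\sigma^2\operatorname{tr}A/N)I$ for Gaussian weights. The projections change each trace by $O(1)$. Integrating the layers one at a time gives

$$\mathbb E\big[\langle B^\perp,B'^\perp\rangle\mid\mathcal F\big]=C\prod_{j=l}^L\Big(\frac{\sigma^2}N\operatorname{tr}D_jD_j'+O(1/N)\Big).\tag{12}$$

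When $B=B'$, equation (8) and Lemma 1 show that this equals $C(1+o_P(1))$. Hence $\mathbb E\|B^\perp\|_F^2\ge C(1-o(1))$.

In the other direction, apply row comparison to $\|D_l\|_F^2$ and then (6) to each column of $J_l$. This gives

$$\mathbb E\Big[\|B_l\|_F^2\Big/\prod_{j=l}^L\chi(Q_j)\Big]\le C(1+K/N)^L.$$

Since $\Theta=o_P(1)$, we get $\mathbb E\|B_l\|_F^2\le C(1+o(1))$. Also $\mathbb E\|T_l\|_F^2=C$. The orthogonality above now yields

$$\mathbb E\|B_l-B_l^\perp\|_F^2+\mathbb E\|T_l-T_l^\perp\|_F^2=o(1)\,C .\tag{13}$$

### 5.7 Proof of Lemma 4

By (12) and (8),

$$C^{-1}\,\mathbb E\big[\|B^\perp-B'^\perp\|_F^2\mid\mathcal F\big]=2-2\prod_{j=l}^L\sigma^2g_j+o_P(1),\tag{14}$$

where $g_j\gtrsim1$ is the Gaussian conditional mean of a diagonal entry of $D_jD_j'$. By (13), it suffices for (a) and (b) to bound this product from below.

For (a), we have $\sigma^2g_j=\sigma\gamma_j$. By (11), the product is at least $1-Kmq^2-o_P(1)$.

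For (b) and (c), we prove a finite-width version of the correlation decay in [5, 6]. Let $h,h'$ be centered jointly Gaussian variables with correlation $\varrho$ and variances $Q,Q'\in[qe^{-c_1},qe^{c_1}]$. Write

$$d=\mathbb E(h-h')^2=d_{\rm rad}+d_{\rm ang},\qquad d_{\rm rad}=(\sqrt Q-\sqrt{Q'})^2,\qquad d_{\rm ang}=2\sqrt{QQ'}(1-\varrho).$$

Put $\bar\chi=\sqrt{\chi(Q)\chi(Q')}$ and $a_n'=a_n(Q')$. The Hermite expansion gives

$$\sigma^2\mathbb E(\phi(h)-\phi(h'))^2=\sigma^2\mathbb E\big(\phi(\sqrt QZ)-\phi(\sqrt{Q'}Z)\big)^2+2\sigma^2\sum a_na_n'(1-\varrho^n).$$

By (3), the first term is at most $d_{\rm rad}$ times the maximum of $\chi(u)+2u\chi'(u)$ for $u$ between $Q$ and $Q'$. If $c_1$ is small, this is at most $\bar\chi d_{\rm rad}(1-cq)$.

For the second term, use $1-\varrho^n\le n(1-\varrho)$ and $1-\varrho^3\le3(1-\varrho)-(1-\varrho)^2$. With (2) and (3), these give

$$\sigma^2\sum a_n^2(1-\varrho^n)\le Q\chi(Q)(1-\varrho)\big(1-cq^2(1-\varrho)\big).$$

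By Cauchy–Schwarz, the second term is at most $\bar\chi d_{\rm ang}(1-cqd_{\rm ang})$. Since $d_{\rm rad}\lesssim1$, we conclude that

$$\sigma^2\mathbb E(\phi(h)-\phi(h'))^2\le\bar\chi\,(d-cqd^2).\tag{15}$$

In the network, let $d_j=\sigma^2|x^{j-1}-x'^{\,j-1}|^2/N$ and $P_j=\sqrt{\Pi_j\Pi_j'}$. Let $\Omega_j$ be the event that $|y_i|,|y_i'|\le c_1$ and $1/2\le P_i\le2$ for all $i\le j$. It is determined by the layers before $j$, and $\mathbb P(\Omega_L)=1-o(1)$.

Set $u_j=\mathbb E[1_{\Omega_j}d_j/P_{j-1}]$. Row comparison, (15) and Jensen's inequality give

$$u_{j+1}\le(1+K/N)(u_j-cqu_j^2),\qquad\text{so}\qquad\frac1{u_{j+1}}\ge\frac{1/u_j+cq}{1+K/N}.$$

Therefore $\mathbb E[1_{\Omega_L}d_j]\lesssim1/(qL)$ for $j\ge L/2$. Together with Lemma 2 on the complement of $\Omega_L$, this proves (c).

Finally, $|\phi''(z)|\lesssim|z|$ gives $\mathbb E(\phi'(h)-\phi'(h'))^2\lesssim(Q+Q')d$. Hence $\sigma^2\mathbb E\phi'(h)\phi'(h')\ge\bar\chi(1-Kqd)$. The product in (14) is thus at least

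$$1-Kq\sum_{j=l}^L1_{\Omega_L}d_j-o_P(1).$$

The middle term has mean $O(m/L)$, which proves (b). ∎

### 5.8 Proof of Lemma 5

We start with a trace inequality. Let $X,Y\succeq0$ be fixed $N'\times N'$ matrices, and define $\vartheta$ by $\mathbb E\,\tilde WY\tilde W^\top=\vartheta I$. Write $\operatorname{var}Y$ for the variance of the eigenvalues of $Y$. Then

$$\mathbb E\operatorname{tr}\big[(\tilde W^\top X\tilde WY)^2\big]\ge\vartheta^2\operatorname{tr}X^2+\frac{(\operatorname{tr}X)^2}{N'}\times\begin{cases}\vartheta^2&\text{(Gaussian)},\\ \sigma^4\operatorname{var}Y&\text{(orthogonal)}.\end{cases}\tag{16}$$

For Gaussian weights, Wick's formula evaluates the left side as

$$\frac{\sigma^4}{N^2}\big(\operatorname{tr}X^2(\operatorname{tr}Y)^2+(\operatorname{tr}X)^2\operatorname{tr}Y^2+\operatorname{tr}X^2\operatorname{tr}Y^2\big).$$

For orthogonal weights, let $X_0,Y_0$ be the traceless parts. By invariance, the entries of a Haar conjugate of $X_0$ have covariance

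$$\frac{\operatorname{tr}X_0^2}{(N'-1)(N'+2)}\Big(\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}-\frac2{N'}\delta_{ab}\delta_{cd}\Big).$$

Expanding the trace shows that the left side of (16) exceeds the right side by

$$\frac{\sigma^4(N'-2)\operatorname{tr}X_0^2\operatorname{tr}Y_0^2}{N'(N'-1)(N'+2)}\ge0.$$

Now use Appendix 5.6 with $x'=x$. Put $M_j=B_j^\perp U_j$ and $A_j=V_{j+1}^\top D_jU_j$, so that $M_j=M_{j+1}\tilde W_{j+1}A_j$. Let $\vartheta_j$ be the value of $\vartheta$ for $Y=A_jA_j^\top$. It equals $\sigma^2N^{-1}\operatorname{tr}D_j^2+O(1/N)$. Define

$$\nu_j=\mathbb E[\operatorname{tr}M_jM_j^\top\mid\mathcal F],\qquad\pi_j=\mathbb E\big[\operatorname{tr}[(M_jM_j^\top)^2]\mid\mathcal F\big].$$

The following hold on an $\mathcal F$-measurable event of probability $1-o(1)$.

* All products of consecutive $\vartheta_j$ lie in $[1/2,2]$, and every $\nu_j\asymp C$. This follows from (8) and Lemma 1.
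* Every $A_jA_j^\top$ has $\operatorname{var}(A_jA_j^\top)\gtrsim q^2$.

For the second claim, the estimate on empirical averages shows that each layer has at least $cN$ coordinates with $|h_i^j|\le\sqrt q/2$ and at least $cN$ with $|h_i^j|\ge\sqrt q$. By interlacing, $A_j$ has at least $cN-4$ singular values that are $\ge\phi'(\sqrt q/2)$, and as many that are $\le\phi'(\sqrt q)$. The squares of these thresholds differ by at least $cq$.

On this event, (16) and Jensen's inequality give

$$\pi_j\ge\vartheta_j^2\pi_{j+1}+cvC^2/N,\qquad\pi_L\ge\nu_L^2/C\gtrsim C.$$

Iterating $m$ times gives $\pi_{L-m}\gtrsim Cs_m$.

Take $S=M_{L-m}M_{L-m}^\top$. Its moment bounds follow from those of $B_{L-m}^\perp$. For $l\le L-m$, let $X=\|S^{1/2}B_l^\perp\|_F$. Then

$$\mathbb E[X^2\mid\mathcal F]\ge\mathbb E\big[\|S^{1/2}M_l\|_F^2\mid\mathcal F\big]=\pi_{L-m}\prod_{j=l}^{L-m-1}\vartheta_j .$$

So $\mathbb EX^2\gtrsim Cs_m$, while Hölder's inequality gives $\mathbb EX^4\lesssim(Cs_m)^2$. Hence

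$$\mathbb EX\ge(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}\gtrsim\sqrt{Cs_m}.$$

By (13) and Cauchy–Schwarz, replacing $B_l^\perp$ by $B_l$ costs only $o(1)\sqrt{Cs_m}$. ∎

### 5.9 The upper bounds in Theorem 1

Lemma 2 gives $\mathbb E\|B_1\|^2\lesssim s$. The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks, so it suffices to bound the blocks in (1). By Lemma 2 and the inequalities of Minkowski and Hölder,

$$[\|G_{b^l}\|]_{k_*/2}\lesssim s,\qquad[\|G_{W_l}\|]_{k_*/2}\lesssim sNq .$$

This gives $\mathbb E\lambda_{\max}(G)\lesssim Ls(1+Nq)$. Markov's inequality gives the tail bound.

For the other half of the minimum in $\Lambda$, let $\Omega_x=\{\Theta(x)\le K,\ \|B_l(x)\|^2\le Ks\}$. If $K$ is large, then $\mathbb P(\Omega_x^c)\le2e^{-k_*}$. On $\Omega_x$, Lemma 3 gives

$$x^{l-1}x^{l-1\top}\preceq K'\big(\Gamma_{l-1}xx^\top\Gamma_{l-1}^\top+R_{l-1}R_{l-1}^\top/\Pi_{l-1}\big).$$

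Consequently,

$$\|G_{W_l}\|\lesssim s\,\|\Gamma_{l-1}\Sigma\Gamma_{l-1}^\top\|+s\,\mathbb E_x\frac{|R_{l-1}|^2}{\Pi_{l-1}}+\mathbb E_x\big[1_{\Omega_x^c}\|B_l\|^2|x^{l-1}|^2\big].$$

By Lemmas 2 and 3, the first two terms have mean $\lesssim s(\|\Sigma\|+Lqv+NLq^3)$. The last has mean

$$\lesssim sNqe^{-k_*/2}\lesssim sNq/k_*\lesssim s(1+Lqv).$$

Summing over the layers gives $\mathbb E\lambda_{\max}(G)\lesssim Ls\Lambda$.

### 5.10 The lower bounds in Theorem 1

Apply Lemma 5 with $m=L-1$. By Cauchy–Schwarz, $Cs\lesssim\mathbb E\operatorname{tr}S\cdot\mathbb E\|B_1\|^2$. Hence $\mathbb E\|B_1\|^2\gtrsim s$.

Write $\lambda=\lambda_{\max}(G)$. Given $S\succeq0$ and an $\mathbb R^d$-valued function $\psi$ of the input, define

$$F=S^{1/2}\,\mathbb E_x\big[f(x)\psi(x)^\top\big].$$

Differentiate with $S$ and $\psi$ held fixed. Applying Cauchy–Schwarz to each entry of $F$ gives

$$|\nabla_\theta F|^2\le\lambda\,\operatorname{tr}S\;\mathbb E_x|\psi|^2 .\tag{17}$$

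Below, $m=\lfloor\varepsilon L\rfloor$ for a small constant $\varepsilon\le1/6$, chosen separately in each case. We test on the $m$ layers

$$I=\{l:\ L-2m<l\le L-m\}.$$

#### Case 1: $Lq^2\ge K_1$, for a large constant $K_1$

Fix a reference input $x_0$. Take $S$ from Lemma 5 for this input, and take $\psi=1$. With $\xi_l(x)=(x^{l-1},1)$, the gradient in layer $l$ is

$$\nabla_lF=\mathbb E_x[S^{1/2}B_l(x)\otimes\xi_l(x)].$$

Since $q-\sigma_b^2\asymp q$, we have $|\xi_l(x_0)|^2\gtrsim1+Nq$ with probability $1-o(1)$. So for $l\in I$, Lemma 5 gives

$$\mathbb E\|S^{1/2}B_l(x_0)\otimes\xi_l(x_0)\|_F\ge c\sqrt{Cs_m(1+Nq)}.$$

Lemma 4(b,c), Lemma 2 and Hölder's inequality give

$$\mathbb E\|\nabla_lF-S^{1/2}B_l(x_0)\otimes\xi_l(x_0)\|_F\le K\sqrt{Cs_m(1+Nq)}\,\big(\varepsilon+1/K_1+o(1)\big)^{1/2}.$$

Here $c$ and $K$ do not depend on $\varepsilon$ or $K_1$. Fix $\varepsilon$ small and $K_1$ large, so that the error is at most half the main term once $K_0$ is large. By (17) and Cauchy–Schwarz,

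$$\mathbb E\lambda\cdot\mathbb E\operatorname{tr}S\ge\frac1m\Big(\sum_{l\in I}\mathbb E|\nabla_lF|\Big)^2\gtrsim mCs_m(1+Nq).$$

Since $m\asymp L$, this gives $\mathbb E\lambda\gtrsim Ls(1+Nq)\ge Ls\Lambda$.

#### Case 2: $Lq^2<K_1$

Now take $S=T_{L-m}T_{L-m}^\top$, which depends only on the layers after $I$. Put $\bar s=s_m$ for Gaussian weights and $\bar s=1$ for orthogonal weights. Then

$$[\|S\|]_8\lesssim\bar s,\qquad[\operatorname{tr}S]_8\lesssim C,\qquad\mathbb E\operatorname{tr}S^2\gtrsim C\bar s .$$

For orthogonal weights this holds because $S$ is the identity. For Gaussian weights, use Lemma 2 and iterate the following consequence of Wick's formula:

$$\mathbb E\operatorname{tr}\big[(\hat W^\top X\hat W)^2\big]\ge\operatorname{tr}X^2+(\operatorname{tr}X)^2/N.\tag{18}$$

For $l\le L-m$ and $j=1,2$, we have $\mathbb E\operatorname{tr}(T_l^\top S^jT_l)=\mathbb E\operatorname{tr}S^{j+1}$. By rotation invariance, $\mathbb E\,T_l^\top S^jT_l$ is a multiple of the identity. Lemma 4(a) therefore gives, for every input and every $L-3m<l\le L-m$,

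$$\mathbb E\langle B_l,ST_l\rangle\ge\Big(c-K\sqrt{\varepsilon K_1+o(1)}\Big)C\bar s\gtrsim C\bar s,\tag{19}$$

once $\varepsilon$ is fixed small enough. After this choice, $m\asymp L$ and $\bar s\asymp s$. We obtain the terms of $\Lambda$ one at a time.

**The constant term.** Take $\psi=1$, so that $\nabla_{b^l}F=S^{1/2}\mathbb E_xB_l$. Pair this gradient with $S^{1/2}T_l$ and sum over $l\in I$. By (17), (19) and Cauchy–Schwarz,

$$mC\bar s\lesssim(\mathbb E\lambda)^{1/2}(mC^2\bar s)^{1/2}.$$

Hence $\mathbb E\lambda\gtrsim Ls$.

**A test for the weight gradients.** Let $l_0=L-2m$. Suppose that $\psi$ and an $N\times d$ matrix $A$ depend only on the layers up to $l_0$. Put $Y=S^{1/2}T_{l_0}A$. This matrix is linear in $W_l$ for each $l\in I$, so

$$|\mathbb E\langle F,Y\rangle|\lesssim N^{-1}\,\mathbb E\big[|\nabla_{W_l}F|\,|\nabla_{W_l}Y|\big].$$

For Gaussian weights, this is integration by parts. For orthogonal weights, it is Green's identity on $O(N)$ with the Frobenius metric. There, linear functions are eigenfunctions of the Laplacian with eigenvalue $-(N-1)/2$, and Riemannian gradients are projections of Euclidean ones.

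Averaging $|\nabla_{W_l}Y|^2$ over the layers in $I$ gives $\sigma^{-2}\operatorname{tr}S^2\,\|A\|_F^2$. Sum the preceding inequality over $l\in I$, and apply (17) and Cauchy–Schwarz. Since $S$ is independent of $(\psi,A)$, we obtain

$$\mathbb E\lambda\gtrsim\frac{mN^2\,\big(\mathbb E\,\mathbb E_x[f(x)^\top ST_{l_0}A\psi(x)]\big)^2}{C^2\bar s\;\mathbb E\big[\|A\|_F^2\,\mathbb E_x|\psi|^2\big]}.\tag{20}$$

**The term $NLq^3$.** Take $\psi=1$ and

$$A=\sum_{l_0-m<j\le l_0}\hat W_{l_0}\cdots\hat W_{j+1}b^j,\qquad\text{so that}\qquad\mathbb E|A|^2=mN\sigma_b^2 .$$

Gaussian integration by parts in $b^j$, together with (19), gives

$$\mathbb E[f(x)^\top ST_jb^j]=\sigma_b^2\,\mathbb E\langle B_j,ST_j\rangle\gtrsim\sigma_b^2C\bar s .$$

So (20) yields $\mathbb E\lambda\gtrsim m^2N\sigma_b^2\bar s\asymp Ls\cdot NLq^3$.

If $Lq^2\ge\delta$ for a constant $\delta>0$, then $NLq^3\ge\delta Nq$ and the proof is complete. Assume from now on that $Lq^2<\delta\le1$. Apply Lemma 3 on $\{\Theta\le1\}$ and Lemma 2 on its complement. This gives

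$$\mathbb E|f(x)-\sigma T_0x|^2=\frac{\sigma^2C}N\,\mathbb E|x^L-\Gamma_Lx|^2\le\delta'Cq,\qquad\delta'=K\delta+o(1).\tag{21}$$

We choose $\delta$ small enough to absorb the errors in the next two steps.

**The term $\|\Sigma\|$.** The law of $W_1$ is invariant under right multiplication by orthogonal matrices. Hence the map $x\mapsto\mathbb E[T_0^\top Sf(x)]$ commutes with $O(N)$. On the input sphere it therefore equals $\kappa x$ for a single scalar $\kappa$. By (21),

$$\kappa|x|^2\ge\sigma\frac{|x|^2}N\,\mathbb E\operatorname{tr}S^2-\Big(\delta'Cq\,\frac{|x|^2}N\,\mathbb E\operatorname{tr}S^3\Big)^{1/2}\gtrsim qC\bar s .$$

Thus $\kappa\gtrsim C\bar s/N$.

Let $z$ be a top unit eigenvector of $\Sigma$. Take $\psi(x)=\langle x,z\rangle$ and $A=\Gamma_{l_0}z$. The expectation in the numerator of (20) is $\kappa\|\Sigma\|$, and the one in the denominator is $\|\Sigma\|$. Therefore $\mathbb E\lambda\gtrsim Ls\|\Sigma\|$.

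**The term $Lqv$.** For orthogonal weights, this term is at most $NLq^3$. If $\|\Sigma\|\ge Lq$, it is at most $\|\Sigma\|$. It remains to treat Gaussian weights with $\|\Sigma\|<Lq$.

Take $\psi(x)=\Gamma_{l_0}x$ and $A=\Gamma_{l_0}\Sigma\Gamma_{l_0}^\top$. By Lemma 2 and (18),

$$[\|A\|]_8\lesssim Lq,\qquad[\operatorname{tr}A]_8\lesssim Nq,\qquad\mathbb E\operatorname{tr}A^2\ge\frac{l_0}N(\operatorname{tr}\Sigma)^2\gtrsim NLq^2 .$$

Replace $f(x)$ by $\sigma T_0x$ using (21). The expectation in the numerator of (20) is then at least

$$\frac\sigma N\,\mathbb E\operatorname{tr}S^2\;\mathbb E\operatorname{tr}A^2-\Big(\frac{\delta'Cq}N\,\mathbb E\operatorname{tr}S^3\;\mathbb E\operatorname{tr}A^3\Big)^{1/2}\ge\big(c-K\sqrt{\delta'}\big)\,C\bar sLq^2 .$$

The expectation in the denominator is $\mathbb E[\operatorname{tr}A^2\operatorname{tr}A]\lesssim N^2Lq^3$. Hence $\mathbb E\lambda\gtrsim Ls\cdot Lq$.

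The four bounds together give $\mathbb E\lambda_{\max}(G)\gtrsim Ls\Lambda$, which completes the proof of Theorem 1. ∎
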